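# CONVERGENCE ANALYSIS OF TSETLIN MACHINES WITH MANY IRRELEVANT BITS: SHORTEST FORMULAS AND THE EXACT TIME EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Tsetlin Machine (TM) usually has many absorbing states that classify correctly, from short formulas to formulas full of irrelevant literals. Existing convergence theorems say neither which of them is reached nor when. This paper answers both questions for every non-constant Boolean function, when the number $q$ of irrelevant input bits is large relative to the depth of the automata. Let $L$ be the smallest total number of literals with which the available clauses can give $T\ge2$ votes to every positive input and none to any negative input. We prove that the positive-polarity TM, with its original feedback tables, first represents the function after $q^{L+o(1)}$ training steps. With probability $1-q^{-1+o(1)}$, the formula that it finds has exactly $L$ literals. Irrelevant bits thus turn the TM into an exact logic minimizer. Both results hold with or without wrong labels, and with correct labels the minimum formula is kept forever. They also hold for a fixed training set of only $O(\log q)$ samples, which is the optimal order.

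## 1 INTRODUCTION

The Tsetlin Machine (TM) (Granmo, 2018) classifies Boolean inputs by a vote among conjunctive clauses. In each clause, one Tsetlin Automaton (TA) (Tsetlin, 1961) per literal decides whether that literal is included. Training moves the TAs by randomized local feedback, and a voting target $T$ switches off learning from positive inputs that already have enough votes.

A main attraction of the TM is that its clauses can be read as rules, provided that they are short. Several works therefore change the feedback to remove literals, through a literal budget (Abeyrathna et al., 2023), an additional feedback type (Granmo et al., 2023), or comparison with the shortest firing clauses (Dumbre et al., 2026). The last of these leaves formal guarantees of minimality to future work.

Convergence has been studied for the 1-bit operators (Zhang et al., 2022), for XOR (Jiao et al., 2022), and for conjunctions under a simplified feedback rule (Belaid et al., 2025). Our starting point is (Zhang et al., 2026), which treats $k$-bit patterns, wrong labels and irrelevant bits over an infinite time horizon. That work finds that the absorbing state is far from unique. Sub-patterns can be represented jointly or separately. An irrelevant bit can be excluded, or it can occur with opposite signs in clauses that cancel its influence. The authors also suggest, from experiments, that a training set of polynomial size is enough.

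The present study determines which formula the dynamics select and how long this takes. With many irrelevant bits, the TM selects a formula with the globally smallest number of literals, and that number is the exponent of the training time. A training set of logarithmic size suffices. To our knowledge, these are the first minimality theorem and the first matching time bounds for the unmodified feedback on general Boolean functions.

Related phenomena are known for other methods. Minimizing a disjunctive normal form (DNF) is the classical problem of Quine (1952). Short consistent hypotheses generalize (Blumer et al., 1987), and logarithmic dependence on irrelevant attributes is familiar from Littlestone (1988). Added noise features regularize linear regression and bagging (Kobak et al., 2020; Mentch & Zhou, 2022). The mechanism found here resembles universal search (Levin, 1973), in which the effort spent on a candidate falls exponentially with its length. The TM has no such schedule built in. We show that one arises from its feedback.

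## 2 NOTATIONS OF THE TM

We use the positive-polarity model of (Zhang et al., 2026). An input is $\mathbf X=(x,z)$, with *relevant* bits $x\in\{0,1\}^k$ and *irrelevant* bits $z\in\{0,1\}^q$. The TM is not told which bits are which.

Each of the $m$ clauses has one TA for each of the $2(k+q)$ literals. A TA has states $1,\dots,2N$ and includes its literal when its state exceeds $N$. Clause $j$ *fires*, written $C_j(\mathbf X)=1$, if all its included literals are true. In particular, an empty clause fires during training. The vote is $v(\mathbf X)=\sum_jC_j(\mathbf X)$, and the prediction is 1 when $v(\mathbf X)\ge T$.

**Training:** Initially, either all TAs are in state $N$, or their states are independent and uniform on $\{N,N+1\}$. Given a sample $(\mathbf X,y)$, the clauses are *selected* independently, for Type I feedback with probability $u_1$ if $y=1$, and for Type II feedback with probability $u_2$ if $y=0$:

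$$u_1=\frac{T-\min(T,v(\mathbf X))}{2T},\qquad u_2=\frac{T+\min(T,v(\mathbf X))}{2T}.\tag{1}$$

In a selected clause, the state of the TA for literal $\ell$ changes by

$$\text{Type I: }\ C_j(\mathbf X)\,\ell(\mathbf X)-\xi,\qquad\quad\text{Type II: }\ C_j(\mathbf X)\,(1-\ell(\mathbf X)),\tag{2}$$

and is clipped to $[1,2N]$. Here $\xi\in\{0,1\}$ is an independent *coin*, drawn by that literal, with $P(\xi=1)=1/s$. Eq. (2) is equivalent to the standard feedback tables. We write $\rho=1-1/s$.

A *hit* is feedback of either type received while firing. A *decay* is Type I feedback received while not firing. A sample *favors* $\ell$ if $\ell(\mathbf X)=y$. By Eq. (2), only hits raise states, and they raise only favored literals, by at most one.

**Samples:** The target $f$ is defined on a set $D\subseteq\{0,1\}^k$ and takes both values. The pair $(x,y)$ has a law $\mu$ on $D\times\{0,1\}$ with $\mu_0=\min_{x\in D}\mu(x,f(x))>0$. Wrong labels are allowed unless stated otherwise. The bits $z_i$ are independent of each other and of $(x,y)$, with $P(z_i=1)\in[a,1-a]$ for a fixed $a>0$.

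In the *streaming mode*, each step uses a new sample. In the *fixed-set mode*, $n$ samples are drawn once, and each step uses one of them, chosen independently and uniformly.

**Covers:** An *implicant* is a conjunction of relevant literals that is false on $f^{-1}(0)$. It is *prime* if no literal can be removed from it. A *cover* is a list of at most $m$ implicants, with repetitions allowed, such that each $x\in f^{-1}(1)$ satisfies at least $T$ of them. We assume that a cover exists and define

$$L=\text{the smallest total number of literals in a cover}.\tag{3}$$

A cover with $L$ literals is a *minimum cover*. Each of its members is prime and is satisfied by some positive input, since otherwise it could be shortened or deleted.

A clause is *sound* if it fires on no $(x,z)$ with $f(x)=0$. It is *contradictory* if it includes a literal and its negation. The TM *represents* $f$ if at least $T$ sound clauses fire on every $(x,z)$ with $f(x)=1$. Let $\tau$ be the first step at which this happens.

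Given a constant $r\ge m$, we call a clause *long* if it includes literals of at least $r$ irrelevant variables, and *short* otherwise. A long clause fires on a new input with probability at most $(1-a)^r$.

**Example:** For 2-bit OR and $m\ge 3T$, taking $T$ copies of each clause in any of the following lists gives an absorbing representation, if the remaining clauses are contradictory:

$$(x_1,\ x_2),\qquad(x_1,\ \neg x_1\wedge x_2),\qquad(x_1\wedge z_1,\ x_1\wedge\neg z_1,\ x_2).$$

Only the first gives a minimum cover, with $L=2T$.

## 3 CONVERGENCE ANALYSIS WITH MANY IRRELEVANT BITS

Fix $f$, $\mu$, $a$, $m$, $T\ge2$, $s>1$ and $\varepsilon\in(0,1)$. For every sufficiently large $r$, there is a constant $B$ such that Theorems 1–3 hold for all $N\ge1$ and

$$q\ge B^N.\tag{4}$$

They hold in the streaming mode, and in the fixed-set mode whenever $n\ge B\ln q$.

**Theorem 1.** *With probability at least $1-q^{-\varepsilon/2}$, we have $q^{L-\varepsilon}\le\tau\le q^{L+\varepsilon}$.*

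**Theorem 2.** *With probability at least $1-q^{-1+\varepsilon}$, the short clauses that contain a relevant literal at time $\tau$ form a minimum cover. In particular, they are prime implicants and contain no irrelevant literal.*

For fixed $N$, and more generally for $N=o(\ln q)$, we may let $\varepsilon$ tend to zero as $q$ grows. This gives the rates stated in the abstract.

The mechanism is as follows. Any $N$ hits in close succession fill a clause with irrelevant literals. The clause needs about $\ln q/\ln(1/\rho)$ decays to lose them, and a given relevant literal survives that many decays with probability about $1/q$. Formulas with $M$ relevant literals therefore appear at a rate of about $q^{-M}$.

The proof uses six lemmas. Lemma 1 treats the two training modes together. Lemma 2 shows that every representation other than a minimum cover needs more than $L$ relevant literals. Lemmas 3 and 4 describe how clauses fill and empty. Lemma 5 bounds the rate from above, and Lemma 6 shows that a minimum cover attains it.

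**Parameters.** Constants in $O(\cdot)$ depend only on $f,\mu,a,m,T,s$. We first choose a large integer $K$ depending on $\varepsilon$, then $r$, and finally $B$. Put

$$\delta=K^{-2},\qquad H=q^{L+2},\qquad d=\left\lfloor\frac{(1-\delta)\ln q}{\ln(1/\rho)}\right\rfloor,\qquad\gamma_i=\frac{\mu_0a^i}{2}.$$

By Eq. (4), increasing $B$ makes $q$ as large, and $N/\ln q$ as small, as we need. In particular, any factor $e^{cN}$, with $c$ depending on the earlier choices, can be made smaller than $q^{\delta/4}$. Since $\binom d{2N}\le(ed/2N)^{2N}$, we also have

$$p:=P\big(\mathrm{Bin}(d,1/s)<2N\big)\le\binom d{2N}\rho^{\,d-2N}\le q^{-1+2\delta}.\tag{5}$$

A probability is *negligible* if it is at most $\exp(-q^c)$ for some $c>0$, which may depend on $K$.

Let $Q$ be the law of the sample used in one step. It is the population law in the streaming mode and the empirical law in the fixed-set mode.

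**Lemma 1.** *With probability at least $1-1/q$ over the training set, and always in the streaming mode, $Q$ has the following properties.*

*(Q1) For every $x\in D$ and every assignment to $i\le r$ irrelevant bits, the probability of a sample with relevant part $x$, label $f(x)$ and that assignment is at least $\gamma_i$. The assignment alone has probability at most $2(1-a)^i$.*

*(Q2) With probability at least $1-e^{-\sqrt q}$, at least $a^Nq/2$ of the literals $z_i$ are favored by all of $N$ independent draws from $Q$.*

The proof is in Appendix A. In Lemmas 2–6 we fix such a $Q$, so that training is a finite Markov chain.

**Lemma 2.** *(a) Suppose that the TM represents $f$. Then its short, sound, non-contradictory clauses contain at least $L$ relevant literals in total. If they contain exactly $L$, they form a minimum cover.*

*(b) Suppose that the TM does not represent $f$. Then either label-1 samples with $v<T$ have probability at least $\gamma_m$, or some short clause fires on label-0 samples of total probability at least $\gamma_r$.*

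**Proof of Lemma 2:** Given an input $(x,z)$, we construct a partial assignment. For each short clause that has a false irrelevant literal at $z$, fix one such variable to its value in $z$. Then, for each long clause, fix one new variable so as to falsify the clause. This is possible because $r\ge m$, and at most $m$ variables are fixed. If $z'$ extends the assignment, every clause that fires at $(x,z')$ is short and also fires at $(x,z)$.

(a) Let $A$ be the family of clauses in question. For positive $(x,z)$, at least $T$ sound clauses fire at $(x,z')$. Hence at least $T$ members of $A$ fire at $(x,z)$.

Now fix $z$ and take the members of $A$ whose irrelevant literals are all true at $z$. Their relevant parts form a cover, so they have at least $L$ literals. Every member of $A$ has a relevant literal, because $f$ takes the value 0. If some member also has an irrelevant literal, choose $z$ to falsify it. The other members then have at least $L$ relevant literals, so $A$ has at least $L+1$. Thus, in the case of equality, $A$ has no irrelevant literals and is a minimum cover.

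(b) If fewer than $T$ short clauses fire at some positive $(x,z)$, the partial assignment and (Q1) give the first alternative. Otherwise, since the TM does not represent $f$, some short clause is unsound. Then (Q1) gives the second alternative. ■

**Lemma 3.** *From any initial state, except with negligible probability, the following hold for every clause and every interval within the first $H$ steps.*

*(R1) Suppose that the clause receives Type I feedback at most $d+3N$ times in the interval. For any set of at most $N$ samples presented in the interval, at least $r$ literals $z_i$ are favored by all of them and draw only zero coins in the interval.*

*(R2) Suppose that the clause receives Type I feedback at least $d$ times in the interval. Then at most $q^{3\delta}$ of its literals draw fewer than $2N$ ones in the interval.*

The proof is in Appendix A. We call a run *regular* as long as (R1) and (R2) have not been violated.

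**Lemma 4.** *(a) In a regular run, a clause is long at the end of any interval in which it receives at least $N$ hits and receives Type I feedback at most $d+3N$ times.*

*(b) If a clause receives at most $N-1$ hits in an interval, then every literal included at the end has drawn fewer than $2N$ ones in the interval.*

**Proof of Lemma 4:** (a) Apply (R1) to the samples of $N$ hits. The resulting $r$ literals are never lowered and receive $N$ increments, so they are included.

(b) Inclusion from state 1 requires $N$ hits. The literal was therefore never in state 1 during the interval, including at its start, and no decrement was lost to clipping. If it drew $w$ ones, its final state is at most $2N+(N-1)-w$. This state is at least $N+1$, so $w\le2N-2$. ■

**Lemma 5.** *Start from either standard initialization, and let $1\le M\le L+1$ and $1\le t\le H$. The probability that, at some step up to $t$, the short clauses contain at least $M$ relevant literals in total is at most $t\,q^{-M+O(\delta)}$.*

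By Lemma 4, each such literal has drawn fewer than $2N$ ones among its last $d$ coins. For a specified block of coins, this has probability $p$. Appendix B shows that only $q^{O(\delta)}$ choices of blocks need to be considered at a time.

**Lemma 6.** *From any state, the TM represents $f$ at some time within $q^\delta$ steps with probability at least $q^{-L-O(1/K)}$.*

The proof is in Appendix C. The difficulty is that all clauses must finish losing their irrelevant literals at the same moment. Making one clause wait for the others would cost an additional power of $q$. Instead, we spread the adjustment over $K$ cycles of filling and emptying, by slightly changing how often each clause is selected. This costs only $q^{-O(1/K)}$. Keeping the $L$ literals of a minimum cover through the last cycle costs about $q^{-L}$.

**Proof of Theorems 1 and 2:** Discard the failure event of Lemma 1. By Lemma 2(a) and Lemma 5 with $M=L$,

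$$P(\tau\le q^{L-\varepsilon})\le q^{-\varepsilon+O(\delta)}.$$

Put $t_0=q^{L+\varepsilon/2}$ and apply Lemma 6 to successive blocks of $\lfloor q^\delta\rfloor$ steps. The Markov property gives

$$P(\tau>t_0)\le\exp\big(-q^{\varepsilon/2-O(1/K)}\big).$$

For large $K$, these bounds prove Theorem 1.

Next apply Lemma 5 with $M=L+1$ and $t=2t_0$. Except with probability $q^{-1+\varepsilon/2+O(\delta)}$,

$$\tau\le t_0,\ \text{ and up to step }2t_0\text{ the short clauses never contain more than }L\text{ relevant literals}.\tag{6}$$

On this event, Lemma 2(a) shows that the short, sound, non-contradictory clauses at time $\tau$ form a minimum cover. They account for all $L$ relevant literals, so no other short clause has one. This proves Theorem 2. ■

**Remark 1.** *By Lemma 6, every absorbing state represents $f$. The lower bound in Theorem 1 therefore also applies to the absorption time.*

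**Remark 2.** *Wrong labels change neither the exponent nor the minimality of the first representation. However, they can destroy that representation afterwards (Zhang et al., 2026, Theorem 3). With wrong labels, our theorems describe the first visit and make no claim about long-run accuracy.*

## 4 CONVERGENCE ANALYSIS WITH CORRECT LABELS

With correct labels, the first representation is permanent. It can also be read off without knowing which bits are relevant.

**Theorem 3.** *Suppose that $y=f(x)$ always. With probability at least $1-q^{-1+\varepsilon}$, the TM changes state at most $3Nm$ times after $\tau$ and is eventually absorbed. Moreover, from step $q^{L+\varepsilon}$ onward:*

1. *The short non-contradictory clauses form one fixed minimum cover.*
2. *The TM has no false negatives, and its error probability on a new input is at most $\varepsilon$.*

**Proof of Theorem 3:** Work on the event in Eq. (6). After $\tau$, the cover makes $u_1=0$ on every label-1 sample. Its clauses do not fire on label-0 samples, so they never change. Only Type II hits remain, and no state decreases.

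Each clause can receive at most $3N$ more hits. After $2N-1$ of them, one of $x_1$ and $\neg x_1$ has been raised $N$ times and is included. Every further hit raises its negation, so the clause is contradictory after at most $N$ more. A finite Markov chain with finitely many changes of state is almost surely absorbed.

While a short unsound clause exists, each step produces a hit with probability at least $\gamma_r/2$, by (Q1) and $u_2\ge1/2$. Except with negligible probability, none remains at step $\tau+q\le2t_0$. From then on, short clauses do not change and long clauses stay long. Eq. (6) and Lemma 2(a) give the first assertion.

The cover rules out false negatives. A false positive requires a long clause to fire, which has probability at most $m(1-a)^r\le\varepsilon$. ■

**Remark 3.** *Zhang et al. (2026, Appendix J.3) suggest that polynomially many samples suffice when many bits are irrelevant. For correct labels and under Eq. (4), Theorem 3 shows that $B\ln q$ samples suffice for every fixed target, including parity. This order is necessary. For $f=x_1$, uniform inputs and $n\le\frac12\log_2q$, with high probability at least $\sqrt q/2$ irrelevant bits agree with $x_1$ on the whole training set. The TM treats these bits and $x_1$ symmetrically.*

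Irrelevant bits can also be added on purpose. This gives a distribution-free sample bound that does not depend on the number of clauses.

**Corollary 1.** *Let $g$ be a DNF with at most $\lambda$ literals on $k$ bits, and let $T\ge2$ and $m\ge T\lambda$. For $\alpha,\eta\in(0,1)$, draw*

$$n_0\ge\frac{T\lambda\ln(4k+1)+\ln(1/\eta)}{\alpha}$$

*independent examples from any distribution, labeled by $g$. If all labels agree, output that label. Otherwise, train the TM to absorption on uniformly chosen examples, appending $q$ new fair bits at every presentation, and output the disjunction of its short non-contradictory clauses. For a suitable $r$ and all sufficiently large $q$, the output has error at most $\alpha$ with probability at least $1-2\eta$.*

**Proof of Corollary 1:** If both labels occur, the examples define a partial function $f$ with $L\le T\lambda$. Only finitely many pairs $(f,\mu)$ can arise, so one choice of $r$ and $B$ serves for all of them. By Theorem 3, with probability at least $1-\eta$ the output is a consistent DNF with at most $T\lambda$ literals.

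Encode such a DNF by listing its literals and marking those that end a term. Including the two constants, there are at most $(4k+1)^{T\lambda}$ hypotheses. A hypothesis with error above $\alpha$ is consistent with probability at most $e^{-\alpha n_0}$. The union bound of Blumer et al. (1987) completes the proof. ■

## 5 THE AND, OR AND XOR OPERATORS REVISITED

A prime implicant is *essential* if some positive input satisfies no other prime implicant. A minimum cover consists of prime implicants, so it contains every essential one at least $T$ times. If the essential prime implicants cover all positive inputs, the minimum cover therefore consists of exactly $T$ copies of each. This applies to every non-constant monotone function and every parity on the full cube. Table 1 gives the basic cases.

| Target on $k$ bits | Clauses needed | Learned clauses, $T$ copies of each | Time $\tau$ |
|---|---|---|---|
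| AND | $m\ge T$ | $x_1\wedge\dots\wedge x_k$ | $q^{kT+o(1)}$ |
| OR | $m\ge kT$ | $x_1,\dots,x_k$ | $q^{kT+o(1)}$ |
| XOR | $m\ge2^{k-1}T$ | the minterms of odd weight | $q^{k2^{k-1}T+o(1)}$ |

Table 1: The selected formula and the time exponent for the basic operators.

**Remark 4.** *Zhang et al. (2026) show that sub-patterns of OR can be represented jointly. With many irrelevant bits, the fully joint representation is selected with probability tending to one. In contrast, the cancellation mechanism in their Remark 5 has probability tending to zero for every fixed $m$. Splitting a clause on an irrelevant bit duplicates its relevant literals, and each duplicate costs a factor of about $q$.*

**Remark 5.** *A cover is necessary for the TM to represent $f$. Its existence does not follow from the cluster condition $T\le\lfloor m/e\rfloor$ of (Zhang et al., 2026). The positive inputs of 3-bit XOR fall into the three clusters $\{100,111\}$, $\{010\}$ and $\{001\}$, but a cover needs $4T$ clauses.*

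## 6 INSIGHTS FOR PRACTICAL USAGE

First, irrelevant bits act as a length penalty of about $\ln q$ per literal. They force minimality at the price of a search whose duration is exponential in $L$. Second, once $m$ is large enough to hold a shortest cover, a further fixed number of clauses changes neither the exponent nor the minimality. Doubling $T$, on the other hand, doubles every exponent in Table 1. Third, the effect is governed by the ratio $N/\ln q$. To avoid this slow search as $q$ grows, with the other parameters fixed, the depth $N$ must grow at least logarithmically.

The constant $B$ is large and depends on the target and on $m$. The theorems therefore do not describe common settings with $N$ near 100 and a modest number of irrelevant bits. They also leave out negative-polarity clauses and the case $T=1$, in which a firing clause never receives Type I feedback.

## 7 CONCLUSIONS

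With many irrelevant bits, one combinatorial quantity determines both what the TM learns and how long it takes. The TM finds a cover with the minimum number $L$ of literals after $q^{L+o(1)}$ steps, from logarithmically many training samples. With correct labels, it keeps that cover forever. Determining the selected formula for automata that are deep relative to $\ln q$ remains open.

## A PROOFS OF LEMMA 1 AND LEMMA 3

We use the following Chernoff bounds for a sum $Y$ of independent indicators with mean $\theta$. Each of $P(Y\le\theta/2)$ and $P(Y\ge2\theta)$ is at most $e^{-\theta/8}$, and $P(Y\ge b)\le2^{-b}$ for $b\ge6\theta$.

**Proof of Lemma 1:** The population law satisfies (Q1) with a factor of two to spare. There are at most $(2^k+1)(2q+1)^r$ events in (Q1), each of population probability at least $\mu_0a^r$. An empirical frequency is off by more than a factor of two with probability at most $2\exp(-n\mu_0a^r/8)$. For $n\ge B\ln q$ and large $B$, the union bound is at most $1/(2q)$.

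For (Q2), first average over the training set as well as over the draws. Condition on which draws repeat the same training example, and on the labels. Each $z_i$ is then favored by all the draws with probability at least $a^N$, independently over $i$. The averaged failure probability is at most $\exp(-a^Nq/8)\le e^{-2\sqrt q}$. This proves (Q2) in the streaming mode. In the fixed-set mode, Markov's inequality shows that the training set violates (Q2) with probability at most $e^{-\sqrt q}$. ■

**Proof of Lemma 3:** Generate the coins in advance. For every clause and literal, take an independent sequence whose $i$-th entry is used at the clause's $i$-th Type I feedback. These sequences are independent of the samples. The coins drawn by a clause in any time interval correspond to a block of consecutive indices.

There are at most $H^N=\exp(O(\ln^2q))$ sets of $N$ steps. By (Q2), except with negligible probability, the samples of each such set jointly favor at least $a^Nq/2$ literals $z_i$. Condition on a sample sequence with this property.

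Fix a clause, a set of $N$ steps and a block of $d+3N$ coin indices. The number of jointly favored literals with only zeros in the block is binomial, with mean at least

$$\tfrac12a^Nq\,\rho^{\,d+3N}\ge\tfrac12(a\rho^3)^Nq^\delta\ge q^{\delta/2}.$$

It is below $r$ with probability at most $\exp(-q^{\delta/2}/8)$. A union bound over at most $mH^{N+1}$ choices proves (R1), since smaller sets and shorter blocks are contained in those considered.

In a fixed block of $d$ indices, the number of literals with fewer than $2N$ ones is binomial. By Eq. (5), its mean is at most $2(k+q)p\le4q^{2\delta}$. It exceeds $q^{3\delta}$ with negligible probability. A union bound over $mH$ blocks proves (R2). ■

## B PROOF OF LEMMA 5

We discard irregular runs and two further negligible events described below.

**The initial period.** We claim that a clause that has received Type I feedback fewer than $d$ times is either empty or long.

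Under the random initialization, each $z_i$ starts included and has zeros as its first $d$ coins with probability $\rho^d/2$, independently. The expected number of such literals is at least $q^\delta/2$. Except with negligible probability, every clause has at least $r$ of them.

Under the other initialization, the clause stays in its initial state until its first feedback, which is a hit. By (R1), that hit includes at least $r$ literals $z_i$ that have not been lowered since. This proves the claim.

Now suppose that a clause is short and includes a relevant literal $\ell$. By the claim, it has received Type I feedback at least $d$ times. Consider the interval from its $d$-th most recent Type I feedback to the present. By Lemma 4(a), this interval contains at most $N-1$ hits. By Lemma 4(b),

$$\ell\text{ has fewer than }2N\text{ ones among its last }d\text{ coins}.\tag{7}$$

**Locating the coins.** Call a step a *round* if at least one clause receives Type I feedback. Condition on the past, on the sample, and on the step being a round. Each clause is then selected with probability at least $u_1\ge1/(2T)$.

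Put $W=\lceil q^\delta\rceil$. The probability that a specified sequence of $W$ consecutive rounds occurs and selects a given clause fewer than $d$ times is at most $P(\mathrm{Bin}(W,1/(2T))<d)$. This remains negligible after a union bound over the clauses and the first $H$ rounds. We discard this event.

Fix a round number $\nu\le t$ and a set $A$ of $M$ pairs, each consisting of a clause and a relevant literal. Suppose that all pairs in $A$ satisfy Eq. (7) at a time when $\nu$ is the most recent round. The coins in question were then all drawn after round $\nu_0=\max(\nu-W,0)$.

Condition on the history through round $\nu_0$. The unused coins remain independent. For each clause, the block of $d$ coins starts at one of at most $W$ positions. Once these positions are specified, the $M$ conditions concern different coin sequences and have joint probability $p^M$.

There are at most $4^{km}$ sets $A$. Summing over $\nu$, $A$ and the positions gives

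$$t\,4^{km}\,W^m\,p^M\le t\,q^{-M+O(\delta)}.$$

Adding the discarded probabilities does not change this bound. ■

## C PROOF OF LEMMA 6

We impose a sequence of demands on the samples, selections and coins, and multiply lower bounds on their conditional probabilities. Once the TM represents $f$ or the run becomes irregular, all remaining demands count as met. We may therefore use Lemma 2(b), (R1), (R2) and Lemma 4 throughout. At the end, we subtract the negligible probability of an irregular run.

Fix a minimum cover and write its literal sets as $S_1,\dots,S_m$, with $S_j=\emptyset$ for unused clauses. Thus $\sum_j|S_j|=L$. For each $j$, choose a positive input $x^j$ that satisfies $S_j$.

### C.1 Making all clauses long

While some clause is short, apply Lemma 2(b).

- In its first case, demand a label-1 sample with $v<T$. Demand also that exactly one clause, a short one, is selected, and that all its included literals draw ones.
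- In its second case, demand a Type II hit on a short clause.

In the first case $u_1\in[1/(2T),1/2]$, and a short clause has at most $2(k+r)$ literals. Each step's demands therefore have probability at least a constant depending on $r$. Long clauses receive no Type I feedback, so they remain long.

Define the *height* of a clause as the amount by which its largest state exceeds $N$, or zero if the clause is empty. The height lies in $[0,N]$. A hit raises it by at most one, and each demanded decay lowers it by one. Hence

$$\#\text{decays}\le N+\#\text{hits}.\tag{8}$$

Among its first $3N$ hits and decays, a clause therefore has at least $N$ hits, and it is then long by Lemma 4(a). This stage takes at most $3Nm$ steps and has probability at least $q^{-\delta}$.

### C.2 Three kinds of moves

**Solo move on clause $j$.** This move is available when every other clause includes literals of at least $m$ irrelevant variables. We demand that:

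- the sample has label 1 and relevant part $x^j$, and no other clause fires;
- only clause $j$ is selected;
- the literals of $S_j$ draw zeros.

The other clauses can be falsified on distinct variables, so the first demand has probability at least $\gamma_m$. The vote is at most 1 and $T\ge2$, so $u_1\in[1/4,1/2]$. The move thus has probability at least

$$\beta=\gamma_m4^{-m}\rho^{k+1},$$

which does not depend on $r$ or $K$. The spare factor $\rho$ is used in Section C.5.

A solo move is either a decay or a hit that favors all of $S_j$. It is a hit whenever the clause includes no literal outside $S_j$.

**Push.** A push is a solo move on a short clause in which, additionally, all included literals outside $S_j$ draw ones. Its probability is at least $\beta s^{-2(k+r)}$.

**Joint move.** This move is available when all clauses are long. We demand that:

- a label-1 sample arrives within $r$ steps;
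- no clause fires up to and including the first such sample;
- after that sample, every clause still includes literals of at least $m$ irrelevant variables.

The preceding label-0 samples change nothing. On the label-1 sample, the vote is zero, so each clause is selected for a decay with probability exactly $1/2$. We read these selections from a separate table of independent fair bits. Whatever the table contains, (Q1) shows that the demands have probability at least

$$1-(1-\gamma_0)^r-2rm(1-a)^r-m\,P\big(\mathrm{Bin}(r,\rho)<m\big)\ \ge\ e^{-\delta},\tag{9}$$

provided that $r$ is large enough.

### C.3 Cycles

Number the hits of each clause from the end of Section C.1. For $c\ge1$, its *cycle* $c$ begins with hit number $(c-1)N+1$. Cycle 0 is the period before its first hit. The *age* of a clause is the number of joint moves that have selected it in its current cycle.

After every joint move, treat the clauses one at a time as follows.

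1. If the clause is short, push it until it is long.
2. If its age is now $d$ and its cycle number is below $K$, *close* the cycle by applying solo moves until the next cycle begins. Then push the clause until it is long.

Clauses already treated are long, and the others retain at least $m$ irrelevant variables. All required moves are therefore available.

**Claim 1.** *Each cycle contains at most $3N$ pushes. A cycle $c\ge1$ ends only through closing, and before closing starts it contains at most $d+3N$ Type I feedback events.*

*Proof.* Measure the height using only literals outside $S_j$. Joint moves do not raise it, and a hit raises it by at most one. If a push is a decay, some literal outside $S_j$ is included, and the push lowers the height by one. Thus Eq. (8) holds within each cycle for the decays caused by pushes.

Cycle 0 has no hits, so it contains at most $N$ pushes. In a later cycle, before closing and up to the $N$-th hit, the initial hit and the pushes number at most $3N$. If the $N$-th hit occurs before closing, Lemma 4(a) shows that the clause is long from then until closing starts, because it has at most $d$ joint decays in the cycle. No further push occurs in that cycle. ■

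Put $h=\lceil32s\delta\ln q\rceil$. For large $B$, we have $h\ge4sN$, and hence

$$P\big(\mathrm{Bin}(h,1/s)<2N\big)\le e^{-h/(8s)}\le q^{-4\delta}.\tag{10}$$

**Claim 2.** *With conditional probability at least $\beta^{h+N}/2$, a closing is completed within $h+N$ solo moves.*

*Proof.* Let $J$ be the interval from just after the initial hit of the cycle to the present. For cycle 0, let $J$ start with the cycle. As long as the cycle lasts, $J$ contains at most $N-1$ hits.

When closing starts, $J$ contains at least $d$ Type I feedback events. By (R2), at most $q^{3\delta}$ literals have drawn fewer than $2N$ ones in $J$. By Eq. (10), with probability at least $1/2$, each of these literals outside $S_j$ has at least $2N$ ones among its next $h$ coins.

Condition on such values of these coins. Solo moves make no demand on them, so each move still has probability at least $\beta$. After $h$ moves, Lemma 4(b) shows that no literal outside $S_j$ is included while the cycle lasts. Every further move is then a hit, and at most $N$ hits are needed to start the next cycle. ■

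Claim 2 bounds the probability of an event that is determined when the closing ends. The conditioning on future coins is used only inside its proof.

### C.4 Synchronizing the clauses

First perform $2d$ joint moves, and demand that the table selects every clause exactly $d$ times. This has probability at least $(2d+1)^{-m}$. Cycle 0 uses between 1 and $d$ selections. By Claim 1, every clause $j$ is now in cycle 1, at some age $b_j\in[0,d-1]$.

Next perform $2Kd$ joint moves, and demand that the table selects clause $j$ exactly $Kd-b_j$ times. These entries of the table are independent of the past. The standard bound for types (Cover & Thomas, 2006, Theorem 11.1.4) states that

$$P\big(\mathrm{Bin}(w,\tfrac12)=i\big)\ge\frac{\exp\big(-w\,\mathrm{KL}(i/w\,\|\,\tfrac12)\big)}{w+1}.$$

Since $\mathrm{KL}(\frac12-\theta\,\|\,\frac12)\le4\theta^2$, our demand has probability at least

$$\left(\frac{e^{-2d/K}}{2Kd+1}\right)^m\ge q^{-O(1/K)}.\tag{11}$$

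In each of the two phases, we condition on its entries of the table before performing the moves. The bounds of Sections C.2 and C.3 are unaffected.

Finally, whenever a joint move selects clause $j$ during its cycle $K$, demand that the literals of $S_j$ draw zeros. These coins are independent of the demands in Eq. (9). There are exactly $d$ such selections for each clause, so the total additional factor is

$$\rho^{\,dL}\ge q^{-L}.\tag{12}$$

Every clause is now long, in cycle $K$, and of age $d$. In this cycle, the literals of $S_j$ have drawn only zeros and have been favored by every hit of clause $j$.

### C.5 Completing the cover

Treat $j=1,\dots,m$ in turn. By Claim 1 and (R1), at least $r$ literals $z_i$ have been favored by all hits of clause $j$ in cycle $K$ and have drawn only zeros in that cycle. Choose one of them as the *guard* $g_j$, different from the earlier guards.

Apply $h+N$ solo moves to clause $j$, with the following changes.

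- The guard $g_j$ also draws zeros.
- The sample has $g_j=1$ until the cycle contains $N$ hits, and $g_j=0$ afterwards.
- Each earlier clause is falsified by setting its guard to 0.

The later clauses are long and can be falsified on other variables. At most $m$ irrelevant bits are prescribed, so each move still has probability at least $\beta$. As in Claim 2, demand that every literal outside $S_j\cup\{g_j\}$ reaches $2N$ ones in $J$ within the first $h$ moves. These demands together have probability at least $\beta^{h+N}/2$.

After the $N$-th hit, all of $S_j\cup\{g_j\}$ is included, and the false guard prevents further hits. Thus $J$ never contains more than $N-1$ hits. By Lemma 4(b), no other literal is included from move $h$ onward. Any missing hits therefore occur in the next $N$ moves. At the end, clause $j$ is exactly $S_j\cup\{g_j\}$.

It remains to remove the guards simultaneously. Let $N+e_j$ be the state of $g_j$ in clause $j$, where $1\le e_j\le N$. Demand $N$ label-1 samples with all guards false, on each of which all clauses are selected. In clause $j$, demand that $S_j$ draws only zeros and that $g_j$ draws ones in exactly the last $e_j$ steps. This has probability $e^{-O(N)}$.

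Every guard remains included until the last update, so all these updates are decays. Afterwards, clause $j$ equals $S_j$ for every $j$, and the TM represents $f$.

### C.6 The total probability

Recall that $h+N=O(\delta\ln q)$, $d=O(\ln q)$ and $K\delta=1/K$. Table 2 collects the factors.

| Demands | Lower bound on the probability |
|---|---|
| Section C.1 | $q^{-\delta}$ |
| At most $3Nm(K+1)$ pushes | $q^{-\delta}$ |
| $(2K+2)d$ joint moves, by Eq. (9) | $q^{-O(1/K)}$ |
| Selection totals in both phases, including Eq. (11) | $q^{-O(1/K)}$ |
| At most $mK$ closings and $m$ completions | $(\beta^{h+N}/2)^{m(K+1)}\ge q^{-O(1/K)}$ |
| Keeping the cover's literals, by Eq. (12) | $q^{-L}$ |
| Removing the guards | $q^{-\delta}$ |

Table 2: The factors in the proof of Lemma 6.

Their product is at least $q^{-L-O(1/K)}$. Subtracting the negligible probability of an irregular run preserves this bound. The construction takes $O(Kr\ln q)\le q^\delta$ steps, which proves Lemma 6. ■
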